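# A Critical Learning Rate for In-Context Convergence of Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Cheng and Liang proved that gradient descent on the population loss trains one-layer softmax attention to solve linear regression in context over $K$ orthonormal features, including under-represented ones. We ask what happens when each step sees only $B$ freshly sampled Gaussian tasks. Stochastic gradient descent still converges almost surely at every constant learning rate $\eta$, but its speed has a phase transition at $\eta/B=\eta_*=2.1327\ldots$, an explicit algebraic number. A single rare feature of probability $p$ is learned after $p^{-1-\theta+o(1)}$ iterations, and we determine $\theta$ for every $K\ge3$, $\eta$ and $B$. It equals the noiseless value $1$ for small $\eta/B$, then increases continuously, and equals $K-1$ from $\eta_*$ onward. The same constant governs the long run. For $K\ge4$ and any feature distribution, the learning time has a power-law tail of index exactly $\eta_*B/\eta$. Above the critical rate, the expected loss therefore decays polynomially more slowly than the loss of almost every run. The cause is a hierarchy of traps in which attention is locked on wrong features.

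## 1 Introduction

A trained transformer can infer a regression function from the examples in its prompt [1]. A growing literature asks how gradient-based training produces this ability. For softmax attention, a basic result is due to Huang, Cheng and Liang [2]. Their tokens come from $K$ orthonormal features, and they show that gradient descent (GD) teaches each query to attend to the tokens carrying its own feature. Imbalance does little harm. A feature of probability $p=\Theta(1/K)$ is learned to constant accuracy in $\tilde O(p^{-2}/\eta)$ iterations, even when another feature dominates.

Two aspects of that analysis stand out. Its bounds improve as $\eta$ grows, and the weight that a query gives to its own feature never decreases. As we will see, this monotonicity holds for each individual prompt, so sampling noise can never undo the progress of the correct weight. This suggests the following question.

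> *If noise can only rearrange the weights of the wrong features, how much can it delay learning the right one?*

We answer it for stochastic gradient descent (SGD) with Gaussian tasks, with matching upper and lower exponents at every learning rate.

**Our Contributions.**

- We determine the learning time of one under-represented feature among $K-1$ common ones. As $\eta/B$ increases, it passes continuously from $p^{-2}$ to $p^{-K}$ (Theorem 3.1). This describes typical runs. Above the critical rate we also obtain the learning time for arbitrary feature probabilities (Theorem 3.2).
- We prove almost sure convergence at rate $1/t$ for every learning rate and batch size. We also find the exact tail index of the learning time and the exact exponent of the expected loss. Neither depends on the feature probabilities or on $K\ge4$ (Theorem 3.3).
- The proofs use a sharp bound on how much weight one prompt can transfer between wrong features, together with two Lyapunov functions that control all combinations of such transfers.

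**Notations.** We write $[K]=\{1,\dots,K\}$, $x_\pm=\max(\pm x,0)$ and $H_n=\sum_{i\le n}1/i$. The standard basis vectors are $e_m$. The parameters $K,B,\eta$ and the accuracy $\epsilon$ are fixed. Positive constants $c,C$ may depend on them and on auxiliary fixed parameters.

## 2 Problem Setup

### 2.1 In-Context Learning Framework

**Task Distribution.** Each prompt has its own task $w\sim\mathcal N(0,I_d)$. A token $x$ has label $\langle w,x\rangle$.

**Data Distribution.** Let $v_1,\dots,v_K$ be orthonormal, with $K\ge3$, and let $p_1,\dots,p_K>0$ sum to one. The query $x_{\rm query}$ equals $v_m$ with probability $p_m$. The context consists of tokens $x_1,\dots,x_N\in\{v_1,\dots,v_K\}$. Task, query and context are independent. The context may have any law under which the fraction $\hat p_m$ of tokens equal to $v_m$ satisfies
$$p_m/2\le \hat p_m\le 2p_m\qquad(m\in[K]).\tag{1}$$
Events of this kind also underlie the analysis in [2]. Remark 1 covers unconditioned i.i.d. tokens.

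### 2.2 One-Layer Transformer Architecture

We use the model of [2]. Its parameter is $Q\in\mathbb R^{d\times d}$ and its prediction is
$$\hat y=\frac{\sum_{i\le N}\exp(x_i^\top Qx_{\rm query})\,\langle w,x_i\rangle}{\sum_{i\le N}\exp(x_i^\top Qx_{\rm query})}.$$

### 2.3 Training Settings

**Loss Function.** One prompt has loss $\ell(Q)=\frac12(\hat y-\langle w,x_{\rm query}\rangle)^2$. Put
$$\mathcal L_k(Q)=\mathbb E[\ell(Q)\mid x_{\rm query}=v_k],\qquad L=\sum_kp_k\mathcal L_k.$$

**Training Algorithm.** Starting from $Q^{(0)}=0$, each iteration draws $B\ge1$ fresh independent prompts and sets
$$Q^{(t+1)}=Q^{(t)}-\frac\eta B\sum_{b=1}^B\nabla\ell_{t,b}(Q^{(t)}).$$
For fixed $\epsilon\in(0,1/2)$, the *learning time* of feature $k$ is $T_k=\min\{t:\mathcal L_k(Q^{(t)})\le\epsilon\}$.

## 3 Main Results

All our exponents depend on $\eta$ and $B$ through
$$\gamma=\frac{\eta_*B}{\eta},\qquad \eta_*=\frac{54}{(5\sqrt{13}-1)\sqrt{2\sqrt{13}-5}}=2.1327\ldots$$

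### 3.1 In-Context Learning with Under-represented Features

Let $r=K-1$ and $\gamma_r=H_{r-1}/(H_r-1)\in(1,2]$. For $\beta\ge0$ define
$$\Pi(\beta)=\min_{1=i_0<i_1<\dots<i_n=r}\ \prod_{a=1}^n\Big(1+\beta\, i_a\,(H_{i_a}-H_{i_{a-1}})\Big),$$
where the minimum is over integer chains of any length.

**Theorem 3.1 (One rare feature).** *Let $p_k\to0$ while the other probabilities stay bounded below. Then*
$$\frac{\log T_k}{\log(1/p_k)}\longrightarrow1+\theta(\gamma)\quad\text{in probability},\qquad
\theta(\gamma)=\begin{cases}r,&\gamma\le1,\\ r/\Pi(\gamma-1),&1\le\gamma\le\gamma_r,\\ 1,&\gamma\ge\gamma_r.\end{cases}$$
*The function $\theta$ is continuous, and it is strictly decreasing on $[1,\gamma_r]$.*

For $K=3$, the middle branch is $2/\gamma$ on $[1,2]$. For $K=4$, it is $3/\gamma^2$ on $[1,3/2]$ and $6/(5\gamma-3)$ on $[3/2,9/5]$. Small learning rates thus give the quadratic dependence on $1/p_k$ that appears in [2]. Doubling the learning rate from $\eta_*B/2$ to $\eta_*B$ changes the learning time from $p_k^{-2+o(1)}$ to $p_k^{-K+o(1)}$.

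Above the critical rate, every feature more frequent than the target contributes its own factor.

**Theorem 3.2 (Arbitrary imbalance).** *Let $\eta\ge\eta_*B$ and $p_k\to0$, with no restriction on the other probabilities. With probability tending to one,*
$$T_k=p_k^{-1+o(1)}\prod_{m\ne k}\max\Big\{1,\frac{p_m}{p_k}\Big\}.$$

### 3.2 In-Context Learning in the Long Run

**Theorem 3.3 (Convergence and heavy tails).** *Fix $K\ge4$, any feature probabilities, any $\eta>0$ and any $B\ge1$. The following hold as $t\to\infty$.*

1. *Almost surely, $L(Q^{(t)})=\Theta(1/t)$.*
2. *If $\mathcal L_k(0)>\epsilon$, then $\mathbb P(T_k>t)=t^{-\gamma+o(1)}$.*
3. *$\mathbb E L(Q^{(t)})=\Theta(1/t)$ if $\eta<\eta_*B$, and $\mathbb E L(Q^{(t)})=t^{-\gamma+o(1)}$ if $\eta\ge\eta_*B$.*

In particular, the learning time in part 2 has infinite mean when $\eta>\eta_*B$, even for perfectly balanced features.

**Remark 1 (I.i.d. tokens).** By Chernoff's bound, $N$ i.i.d. tokens violate (1) with probability at most $\Delta=2Ke^{-Np_{\min}/8}$. Conditioning on (1) therefore changes each $\mathcal L_k$ by at most $\Delta$. It changes the law of the first $t$ iterations by at most $Bt\Delta$ in total variation. Our estimates are uniform over context laws. Hence Theorems 3.1 and 3.2 hold for the i.i.d. prompts of [2] whenever $N\ge8(K+1)p_{\min}^{-1}\log(1/p_{\min})$. Part 3 of Theorem 3.3 holds whenever $N\ge24p_{\min}^{-1}\log t$.

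**Remark 2 (The role of the task distribution).** Population GD depends on the task distribution only through its second moments. Here the tails matter too. For bounded tasks with the same mean and covariance, Lemma A.2(b) holds for every $\lambda$. The upper bound in Appendix D then shows that the rare feature of Theorem 3.1 receives constant attention within $p_k^{-2+o(1)}$ iterations at every $\eta$.

## 4 Overview of Training Phases

This section is informal. Fix the query feature $k$ and call the other features *wrong*. Define the *level* of feature $m$ by
$$z_m=v_m^\top Qv_k+\log p_m.$$
Attention is approximately the softmax of the levels. Every update preserves their sum and does not decrease $z_k$.

### 4.1 Ejection of Wrong Features

When two wrong features share the attention, a task with large labels can raise one by $s$ and lower the other by $s$. In the most favorable configuration this has probability about $e^{-\gamma s}$. Optimizing the configuration gives $\eta_*$.

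### 4.2 Trapping and Escape

A level moves at a speed proportional to its attention. If one wrong feature leads by $G$, nothing happens for about $e^G$ queries. Exponentially distributed depths and exponentially long waiting times produce the power law in Theorem 3.3.

Now let the target start at level $-D=\log p_k$ and the wrong features near $0$. While an ejected feature recovers from level $-s$, the target completes a fraction $e^{s-D}$ of its own ascent. If $\gamma<1$, these contributions have infinite mean and the largest dominates. Some feature is then thrown down to about $-D$ before the target moves. This repeats until one wrong feature is left, at level $(r-1)D$, with a lead of $rD$.

For $1<\gamma<\gamma_r$, only shallower ejections occur in the available time. A linear program selects the most damaging combination, and its value is $\theta(\gamma)$.

### 4.3 Convergence

Once the target has most of the attention, the inverse loss behaves like a random walk with positive drift. This gives the rate $1/t$.

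## 5 Additional Related Work

**In-Context Learning.** The analysis of [2] has been extended to nonlinear tasks [3] and to distribution shift and fine-tuning [4]. Multi-head gradient flow is treated in [5]. These works use population gradients. Analyses of SGD for attention include large-batch guarantees for in-context classification [6], high-dimensional limits in which SGD follows gradient flow [7], and mini-batch stability of linear attention [8]. We know of no earlier work that finds learning-time exponents for in-context softmax attention as functions of the learning rate.

**Stochastic Training Dynamics.** The closest phenomenon occurs in softmax gradient bandits. They converge at any constant learning rate [9], and with two arms they have a sharp threshold between logarithmic and polynomial regret [10]. Their updates are bounded, whereas our transition comes from individual large updates. Heavy tails depending on $\eta/B$ are known for the stationary distribution of SGD in linear regression [11].

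Our mechanism is that of Bouchaud's trap model [12] and its hierarchical versions [13], with traps created by the optimizer itself. The passage-time argument in Lemma B.2 follows the method of [14]. The mean-gradient formula (3) is from [2].

## 6 Conclusions

Gradient noise cannot stop this transformer from learning in context, but it can change the polynomial order of the learning time. We determined that order for a single rare feature, and the tail of the learning time in general, at every constant learning rate. Our limits keep $K$ fixed. We do not treat growing $K$, or training so long that it encounters contexts with missing features.

## Appendix A Preliminaries

Fix $k$. Put $h=\eta/B$, $Z=\sum_me^{z_m}$, $\pi_m=e^{z_m}/Z$ and $\pi(A)=\sum_{m\in A}\pi_m$.

The levels change only in iterations that contain the query $v_k$. We call these iterations *steps*, and time in the appendices counts steps unless stated otherwise. The levels form a Markov chain. The gaps between steps are independent of this chain, and are i.i.d. geometric with mean in $[1/(Bp_k),1/p_k]$. So, as $n\to\infty$, $n$ steps take $\Theta(n/p_k)$ iterations with probability tending to one.

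A prime denotes the value after one step, and $\Delta$ denotes the increment. One-step expectations are conditional on the current state. Constants in the lemmas do not depend on the $p_m$ or on the context law.

### A.1 Gradient Computations

For a prompt with query $v_k$, let $a_m$ be the total attention on feature $m$, and put $y_m=\langle w,v_m\rangle$. Then $y\sim\mathcal N(0,I_K)$. By (1),
$$\pi_m/4\le a_m\le4\pi_m,\qquad a_m/a_k\le4e^{z_m-z_k}.$$
Since $\mathcal L_k=\frac12\mathbb E\|a-e_k\|^2$,
$$\tfrac12\mathbb E(1-a_k)^2\le\mathcal L_k\le\mathbb E(1-a_k)^2.\tag{2}$$
In particular, $\mathcal L_k>\epsilon$ whenever $\pi_k$ is small enough.

With $\bar y=\langle a,y\rangle$, the negative gradient of the prompt's loss with respect to $z$ is
$$g_m(a,y)=a_m(y_k-\bar y)(y_m-\bar y).$$
Its mean over $y$ is
$$\bar g_k=a_k\|a-e_k\|^2,\qquad \bar g_m=a_m(\|a\|^2-a_k-a_m)\quad(m\ne k).\tag{3}$$
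A step has the form $\Delta z=h\sum_{b\le n}g(a^b,y^b)$, where $1\le n\le B$ counts its prompts with query $v_k$. Put $R=\frac12\sum_{b\le n}\|y^b\|^2$. Given $n$, this is a Gamma variable of shape $nK/2$ and scale one. Hence $\mathbb Ee^{\vartheta R}\le(1-\vartheta)^{-BK/2}$ for $0\le\vartheta<1$.

**Lemma A.1.**

(a) *$\sum_m\Delta z_m=0$ and $\Delta z_k\ge0$.*

(b) *$|\Delta z_m|\le C\pi_m(1-\pi_m)(1-\pi_k)R$.*

(c) *$\mathbb E\Delta z_k\ge c\pi_k(1-\pi_k)^2$ and $\mathbb E\Delta z_m\le4e^{z_m-z_k}\mathbb E\Delta z_k$. If $\pi_m,\pi_k\le1/(16K)$, then $\mathbb E\Delta z_m\ge c\pi_m$.*

(d) *$\sum_{m\ne k}(\Delta z_m)_+\le R/\gamma$. Consequently, $\sum_m(\Delta z_m)_-\le(1/\gamma+C\pi_k)R$.*

(e) *There is $s_*\in(0,1)$ with the following property. For distinct wrong features $i,j$, put $a^*=s_*e_i+(1-s_*)e_j$. For every $s\ge0$, some $y^*$ satisfies $\frac12\|y^*\|^2=\gamma s$ and $hg(a^*,y^*)=s(e_i-e_j)$.*

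*Proof.* Part (a) is immediate. Part (b) follows from $|y_m-\bar y|\le\sqrt2(1-a_m)\|y\|$. Part (c) follows from (3), using $\|a\|^2-a_k-a_m\le\|a-e_k\|^2$ and $\|a\|^2\ge1/K$.

For (d), take a set $S$ of wrong features. Merge $S$ into one feature and the remaining wrong features into another, adding attentions and taking attention-weighted averages of labels. An empty group gets attention and label zero. Merging preserves $\sum_{m\in S}g_m$ and does not increase $\|y\|$, so we may assume there are three features.

Write $s=a_S$, $f=e_k-a$ and $f'=e_S-a$. Since $\|f-f'\|^2=2$,
$$g_S=s\langle f,y\rangle\langle f',y\rangle\le s\big(\|f\|\|f'\|+\langle f,f'\rangle\big)\frac{\|y\|^2}2=\frac s2\Big((\|f\|+\|f'\|)^2-2\Big)\frac{\|y\|^2}2 .$$
Equality holds when $y$ bisects $f$ and $f'$. For fixed $s$, the sum $\|f\|+\|f'\|$ is convex in $a_k\in[0,1-s]$. At $a_k=1-s$ it takes its smallest possible value $\sqrt2$, so it is largest at $a_k=0$. There the coefficient of $\|y\|^2/2$ is
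$$s(1-s)x=\frac{(x^2-1)(9-x^2)}{16x},\qquad x=1-2s+2\sqrt{1-s+s^2}\in[1,3].$$
The maximum is $1/\eta_*$, attained at $x^2=(5+2\sqrt{13})/3$. Since $h/\eta_*=1/\gamma$, summing over the batch proves the first claim of (d). The second follows from (a) and (b). The equality case gives (e). ∎

**Lemma A.2 (Test functions).** *Let $f$ be a smooth function of $(z_m)_{m\in A}$ with bounded first and second derivatives, and with $\partial_mf\le-c_0<0$ for all $m\in A$. There are constants $c,C$ such that the following hold for every sufficiently small $\delta$ and every state with $\pi_k\le\delta$.*

(a) *If $\pi(A)\le\delta$, then $\mathbb E\Delta e^f\le-c\,\pi(A)e^f$.*

(b) *Suppose $f(z+\xi)-f(z)\le C_0+\lambda\sum_m(\xi_m)_-$ for all $z,\xi$, where $\lambda<\gamma$. Then $\mathbb Ee^{f(z')}\le Ce^{f(z)}$.*

*Proof.* In (a), Lemma A.1(b,c) and Taylor's formula give $|\Delta f|\le C\pi(A)R$ and $\mathbb E\Delta f\le-c\pi(A)+C\pi(A)^2$. Now use $e^x\le1+x+x^2e^{|x|}$. Part (b) follows from Lemma A.1(d) and the exponential moment of $R$. ∎

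### A.2 Useful Probabilistic Lemmas

Define the clock $\sigma_t=\sum_{t'<t}1/Z(t')$.

**Lemma A.3 (Freezing).**

(a) *For any stopping time $\tau$, the probability that $z_m$ moves by more than $1$ from $z_m(0)$ at some time $t\le\tau$ is at most $Ce^{z_m(0)}\mathbb E\sigma_\tau$.*

(b) *If one level initially exceeds all others by $G$, the probability that some level moves by more than $1$ within $t$ steps is at most $Cte^{-G}$.*

*Proof.* Before the movement occurs, Lemma A.1(b) bounds the expected absolute increment by $Ce^{z_m(0)}/Z$ in (a), and by $Ce^{-G}$ in (b). Apply Markov's inequality to the sum of the absolute increments. ∎

We also need to prescribe individual steps. Let $D$ be large. Condition on $n$ and the contexts, and let $\|y\|^2=O(D)$. Require the labels of the first prompt to be within $D^{-2}$ of $y$, and those of the other prompts to be within $D^{-2}$ of zero. Since $g$ is quadratic in the labels,
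$$\mathbb P\big(\|\Delta z-hg(a^1,y)\|_\infty\le1/D\big)\ge D^{-C}e^{-\|y\|^2/2}.\tag{4}$$
Moreover, every $\xi$ with $\sum_m\xi_m=0$ and $\xi_k>0$ equals $hg(a,y)$ for
$$y_k=\sqrt{\xi_k/(ha_k)},\qquad y_m=\xi_m/(ha_my_k),\tag{5}$$
because this choice has $\bar y=0$.

**Lemma A.4 (Ejection).** *Fix $G,C_0$ and let $D$ be sufficiently large. Suppose $\pi_k\le1/D$, two distinct wrong features $i,j$ are within $G$ of the highest level, and $0\le s\le C_0D$. With probability at least $\exp(-\gamma s-D^{2/3})$, the next two states $z',z''$ satisfy*
$$\|z'-z\|_\infty\le D^{2/3},\qquad\pi_k'\le CD^{-1/2},\qquad\|z''-z-s(e_i-e_j)\|_\infty\le D^{2/3}.$$

*Proof.* The variable $\chi=\log(\hat p_ip_j/(\hat p_jp_i))$ lies in $[-\log4,\log4]$. So some fixed $\chi_0$ in this interval has $\mathbb P(|\chi-\chi_0|\le1/D)\ge c/D$.

For the first step, let $\xi_k=ha_k\sqrt D$. For $m\notin\{i,j,k\}$, let $\xi_m=-\log D$ if $\pi_m\ge D^{-1/2}$, and $\xi_m=0$ otherwise. Determine $\xi_i,\xi_j$ by $\sum_m\xi_m=0$ and
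$$(z_i+\xi_i)-(z_j+\xi_j)=\log\frac{s_*}{1-s_*}-\chi_0.$$
Then $-C\le\xi_i,\xi_j\le C\log D$, and the labels (5) have $\|y\|^2=O(\sqrt D\log^2D)$. By (4), this displacement is achieved to within $1/D$ with probability $\exp(-O(\sqrt D\log^2D))$. Afterwards $\pi'_m\le CD^{-1/2}$ for all $m\ne i,j$.

In the second step, the first prompt therefore has $a=a^*+O(D^{-1/2})$ with probability at least $c/D$. For the vector $y^*$ of Lemma A.1(e), we then have $hg(a,y^*)=s(e_i-e_j)+O(\sqrt D)$. Apply (4) again. ∎

## Appendix B Analysis for the Long Run

### B.1 Roadmap of the Proof

Define the *mass above the target* by
$$M(z)=\sum_{m\ne k}(z_m-z_k)_+.$$
We first bound the time to leave the region where $\pi_k$ is small in terms of $e^M$. We then show that each exit leads to permanent convergence with probability bounded below.

### B.2 Escape from Traps

**Lemma B.1.** *For $0<\lambda<\gamma$, there are $\delta>0$ and a function $V$ with $ce^{\lambda M}\le V\le Ce^{\lambda M}$ such that $\mathbb EV'\le(1-c\pi_k)V$ whenever $\pi_k\le\delta$.*

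*Proof.* Put
$$\vartheta=\frac{1+\lambda/\gamma}2,\qquad\Gamma=\lambda+\frac{BK}2\log\frac2{1-\vartheta}.$$
Let $\varphi(x)$ be the product of $\Gamma+\lambda x$ with a smooth nondecreasing cutoff that is $0$ for $x\le-1$ and $1$ for $x\ge0$. Then $\varphi$ is nondecreasing. Set $x_m=z_m-z_k+\log4$ and $V=\exp\sum_{m\ne k}\varphi(x_m)$.

The function $\psi(x)=\varphi(x)-\Gamma-\lambda x$ vanishes for $x\ge0$ and is nonpositive for $x\ge-1$. For $x\le-1$ it equals $\lambda-\Gamma+\lambda(-1-x)$.

Split the wrong features into $S=\{m:x_m\ge0\}$ and the rest $S^-$. By Lemma A.1(a), $\Delta\log V=Y+\sum_{m\in S}\psi(x'_m)$, where
$$Y=-\lambda(|S|+1)\Delta z_k-\lambda\sum_{m\in S^-}\Delta z_m+\sum_{m\in S^-}\Delta\varphi(x_m).$$
For $m\in S^-$ we have $\pi_m\le\pi_k$, and Lemma A.1(c) gives $0\le\mathbb E\Delta z_m\le\mathbb E\Delta z_k$. Hence $|Y|\le C\pi_kR$ and $\mathbb EY\le-c\pi_k+C\pi_k^2$. For small $\delta$ this gives $\mathbb Ee^Y\le1-c\pi_k$. It remains to show that the $\psi$ terms do not increase the expectation.

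Condition on $n$, the contexts and the direction of $(y^1,\dots,y^n)$. Then $\Delta z=R\xi$ for a fixed $\xi$, the variable $R$ is still Gamma distributed, and $Y=Y(R)$ is $C\pi_k$-Lipschitz. Let $R_0$ be the least value of $R$ at which some $m\in S$ has $x'_m=-1$. For $R<R_0$, the $\psi$ terms are nonpositive. For $R\ge R_0$, Lemma A.1(d) gives
$$\sum_{m\in S}\psi(x_m')\le\lambda-\Gamma+\lambda(1/\gamma+C\pi_k)(R-R_0).$$
So for small $\delta$ and $R\ge R_0$,
$$\Delta\log V\le Y(R_0)+\lambda-\Gamma+\vartheta(R-R_0),\qquad Y\ge Y(R_0)-(R-R_0).$$
A Gamma law of shape at least one has nondecreasing hazard rate. Given $R\ge R_0$, the overshoot $R-R_0$ is therefore stochastically dominated by the unconditioned $R$. By the choice of $\Gamma$,
$$\mathbb E[e^{\Delta\log V}\mid R\ge R_0]\le e^{Y(R_0)}2^{-BK/2}\le\mathbb E[e^Y\mid R\ge R_0].\qquad∎$$

**Lemma B.2.** *For $0<\lambda<\gamma$ and sufficiently small $\delta$, the time $\tau=\min\{t:\pi_k>\delta\}$ satisfies $\mathbb E\tau^\lambda\le Ce^{\lambda M(z(0))}$.*

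*Proof.* Apply Lemma B.1 with an exponent $\nu\in(\lambda,\gamma)$, and put $W=V^{1/\nu}$. Since $\pi_k\ge e^{-M}/K$, we have $\mathbb EV'\le(1-c/W)V$ before $\tau$. We claim that
$$\mathbb P(\tau>t)\le CV(0)t^{-\nu}.$$

If $\nu\ge1$, the map $v\mapsto(v^{1/\nu}+b)^\nu$ is concave and increasing for $b\ge0$. By Jensen's inequality, $(W(t)+ct/\nu)^\nu$ is a supermartingale up to $\tau$, and the claim follows.

If $\nu<1$, the maximal inequality shows that $W$ exceeds $t$ before $\tau$ with probability at most $V(0)t^{-\nu}$. Each step with $W\le t$ reduces $V$ by at least $ct^{\nu-1}$ in expectation. The expected number of such steps is thus at most $CV(0)t^{1-\nu}$, and Markov's inequality gives the claim.

Integrating the tail proves the lemma. ∎

### B.3 Convergence

Let $U=(\pi_k/(1-\pi_k))^2$ and $\mathcal G=\{U\ge U_0\}$, where $U_0$ is a large constant. By (2), on $\mathcal G$ we have $c/U\le\mathcal L_k\le16/U\le\epsilon$.

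**Lemma B.3.** *On $\mathcal G$ we have $|\Delta\log U|\le CR/U$, and $\mathbb Ee^{-\vartheta\Delta U}\le e^{-c}$ for some constant $\vartheta>0$.*

*Proof.* For wrong $m$, Lemma A.1(b,c) gives $|\Delta(z_m-z_k)|\le CR/U$ and $\mathbb E\Delta(z_m-z_k)\le-c/U$. Put $Y=U\Delta\log U$. Since $\log U=-2\log\sum_{m\ne k}e^{z_m-z_k}$, Taylor's formula gives $|Y|\le CR$ and $\mathbb EY\ge c-C/U_0\ge c/2$. Finally, $\Delta U\ge Y$, so it suffices to take $\vartheta$ small. ∎

**Lemma B.4.** *Let $\tau_*$ be the first time from which the chain stays in $\mathcal G$ forever. For $0<\lambda<\gamma$ and any initial state, $\mathbb E\tau_*^\lambda\le Ce^{\lambda M(z(0))}$. Moreover, $U\to\infty$ almost surely.*

*Proof.* By Lemma B.2, it suffices to start from a state with $\pi_k>\delta$. Let $\zeta=\min\{t\ge1:z(t)\notin\mathcal G\}$.

From a state in $\mathcal G$, the process $e^{ct-\vartheta U(t)}$ is a supermartingale up to $\zeta$. Hence $\mathbb E[e^{c\zeta};\zeta<\infty]\le1$.

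From a state outside $\mathcal G$ with $\pi_k>\delta$, both $a_k$ and $1-a_k$ are bounded below, and
$$g(a,\Lambda e_k)=\Lambda^2a_k(1-a_k)(e_k-a).$$
If the first label vector is within $1$ of $\Lambda e_k$ and the others are within $1$ of zero, every gap $z_k-z_m$ increases by at least $c\Lambda^2-C\Lambda$. Taking $\Lambda$ to be a large constant, one step enters $\mathcal G$ with probability at least $c$.

In both cases,
$$\mathbb P(\zeta<\infty)\le1-c,\qquad\mathbb P(\zeta=t)\le Ce^{-ct}.$$
Just before $\zeta$ we have $M\le C$. By Lemma A.1(a,d), the last step increases $M$ by at most $R/\gamma$. Hölder's inequality, summed over the values of $\zeta$, gives $\mathbb E[e^{\lambda M(z(\zeta))};\zeta<\infty]\le C$.

If $\zeta<\infty$, wait until $\pi_k>\delta$ and begin a new attempt. By Lemma B.2, the duration $t_i$ of the $i$th attempt satisfies
$$\mathbb E[t_i^\lambda;\ \text{attempt $i$ occurs and fails}]\le C(1-c)^{i-1}.$$
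Sum these bounds, using Minkowski's inequality if $\lambda\ge1$ and subadditivity otherwise. This proves the moment bound.

Finally, iterating Lemma B.3 gives, for a small $c_1>0$,
$$\mathbb P(\tau_*\le t/2,\ U(t)\le c_1t)\le Ce^{-ct}.\tag{6}$$
By the Borel–Cantelli lemma, $U(t)\ge c_1t$ for all large $t$ almost surely. ∎

### B.4 Proof of Theorem 3.3

In this subsection, constants may depend on the $p_m$. The first $t$ iterations contain between $p_kt/2$ and $t$ steps, except with probability $e^{-ct}$. It therefore suffices to count steps.

*Almost sure rate.* We have just shown that $U(t)\ge c_1t$ eventually. Almost surely, the value of $R$ at step $t$ is $O(\log t)$. Lemma B.3 then gives $\Delta U\le CR$ for all large $t$, so $U(t)\le Ct$ eventually by the law of large numbers. Summing the losses over $k$ proves part 1. Fatou's lemma also gives $\mathbb EL\ge c/t$ for large $t$.

*Upper bounds.* For every $\lambda<\gamma$, Lemma B.4 gives $\mathbb P(T_k>t)\le Ct^{-\lambda}$. Together with (6) and $\mathcal L_k\le1$, it also gives $\mathbb EL\le C/t+Ct^{-\lambda}$.

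*Lower bounds.* Put $D=\log t$. Since $K\ge4$, there are distinct wrong features $i,j,l$. Apply (4) and (5) to
$$\xi=2\log D\,(e_i+e_j)+e_k-(4\log D+1)e_l.$$
With probability $e^{-O(\log^2D)}$, the first step puts $i$ and $j$ on top, at bounded distance from each other, with $\pi_k\le1/D$.

Now apply Lemma A.4 with $s=D+4D^{2/3}$. With probability at least $e^{-\gamma D-o(D)}$, feature $i$ acquires a lead of at least $D+D^{2/3}$. By Lemma A.3(b), no level then moves by more than $1$ for $t$ steps, with probability $1-o(1)$.

Along this whole path $\pi_k=o(1)$ after time zero. Hence $\mathbb P(T_k>t)\ge t^{-\gamma-o(1)}$. Finally, $\mathbb EL(Q^{(t)})\ge p_k\epsilon\,\mathbb P(T_k>t)$, and we may take any $\epsilon<\min\{1/2,\mathcal L_k(0)\}$. ∎

## Appendix C Analysis above the Critical Learning Rate

### C.1 Roadmap of the Proof

Assume $\gamma\le1$ and put $D=\log(1/p_k)$. In this appendix only, shift all levels so that $z_k(0)=0$. The initial mass is
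$$M_0=\sum_{m\ne k}\big(\log(p_m/p_k)\big)_+\in[D-\log K,\ rD].$$
By Lemma B.4, learning takes at most $e^{M_0+o(D)}$ steps with probability $1-o(1)$. For the lower bound, we show that nearly all of this mass is transferred to one feature before the target moves appreciably.

Fix a small $\iota>0$, and start with the *pool* $P=\{m\ne k:z_m(0)\ge0\}$. While $|P|\ge2$, run stages $i=1,2,\dots$ as follows. Stage $i$ has threshold $b=i\iota D$. It ends at the first time $\tau\ge0$ when either a member of $P$ has level at most $b$, or a level outside $P$ has moved by more than $1$ since the stage began. In the latter case the stage *fails*. Otherwise, remove from $P$ one member with level at most $b$.

As long as no stage fails, the levels outside $P$ during stage $i$ are at most $(i-1)\iota D+K$. By conservation of the sum,
$$\sum_{m\in P}z_m\ge M_0-K^2(\iota D+1).\tag{7}$$
For small $\iota$, the highest level is therefore at least $D/(2K)$, and every feature outside $P$ has $\pi_m\le e^{-cD}$.

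By Lemma B.1 and the maximal inequality, with probability $1-o(1)$ we have $M\le KD$ until $\pi_k$ first exceeds $\delta$. We may thus assume $M\le KD$ at the start of each stage. Before $\tau$, the pool levels are positive and their sum changes by at most $K$. Hence $z_{\max}\le2KD$ before $\tau$.

### C.2 Ejection of Wrong Features

**Lemma C.1.** *Each stage fails with probability $o(1)$.*

*Proof.* Restart the clock at the beginning of the stage. Put $\Psi=\sum_{m\in P}\min\{1,e^{b-z_m}\}$. Choose $\lambda\in(0,\gamma)$ with $2K(\gamma-\lambda)\le\iota/2$, and then a small $\delta$. Call a feature *heavy* if $\pi_m>\delta$ and *light* otherwise. Call a state a *tie* if at least two features are heavy.

Before $\tau$, each light member of $P$ contributes at most $-ce^b/Z$ to $\mathbb E\Delta\Psi$, by Lemma A.2(a).

If there is no tie, $P$ has a light member. The unique heavy feature $j$ has $1-\pi_j\le K\delta$. By Lemma A.1(b), it contributes at most $C\delta e^b/Z$, with $C$ independent of $\delta$. For small $\delta$, the light member's contribution absorbs this.

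At a tie, use $\min\{1,e^{-x}\}\le e^{-\lambda x}$, which holds because $\lambda\le1$. By Lemma A.2(b), each heavy member contributes at most $Ce^{-\lambda(z_{\max}-b)}$. Also $e^b/Z\le e^{-\lambda(z_{\max}-b)}$. Altogether,
$$\mathbb E\Delta\Psi\le-c\,e^b/Z+Ce^{-\lambda(z_{\max}-b)}\mathbf 1\{\text{tie}\}.\tag{8}$$

At a tie at time $t<\tau$, apply Lemma A.4 with $s=z_{\max}-b+D^{2/3}$. The conditional probability that $\tau\le t+2$ is then at least $e^{-\gamma(z_{\max}-b)-2D^{2/3}}$. Since $\sum_t\mathbb P(t<\tau\le t+2)\le2$,
$$\mathbb E\sum_{t<\tau}e^{-\gamma(z_{\max}-b)}\mathbf 1\{\text{tie}\}\le2e^{2D^{2/3}}.$$
Sum (8) over $t<\tau$, using $0\le\Psi\le K$ and $z_{\max}\le2KD$. This yields $e^b\,\mathbb E\sigma_\tau\le e^{\iota D/2+o(D)}$. The outside levels start at most at $b-\iota D+K$. By Lemma A.3(a), the failure probability is at most $e^{-\iota D/2+o(D)}$. ∎

### C.3 Proof of Theorem 3.2

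There are fewer than $K$ stages, so with probability $1-o(1)$ none fails. By (7), the last member of the pool then leads by at least $M_0-C\iota D$, where $C$ depends only on $K$. By Lemma A.3(b), with probability $1-o(1)$ the levels stay frozen for a further $e^{M_0-(C+1)\iota D}$ steps. Throughout, $\pi_k=o(1)$.

Since $\iota$ is arbitrary, learning takes $e^{M_0+o(D)}$ steps, which is $p_k^{-1}e^{M_0+o(D)}$ iterations. ∎

This also proves Theorem 3.1 for $\gamma\le1$, where $M_0=rD+O(1)$.

## Appendix D Analysis below the Critical Learning Rate

### D.1 Roadmap of the Proof

Assume $\gamma>1$ and the setting of Theorem 3.1. Initially $z_k=-D=\log p_k$, and the wrong levels are bounded and nonpositive. Their sum $\Sigma$ never increases.

For $u_1\ge\dots\ge u_r$ with $\sum_iu_i=0$, put
$$\bar u_i=\frac1i\sum_{l\le i}u_l,\qquad I_j(u)=\sum_{i=j}^r(\bar u_i-u_i).$$
Call $u$ *$\beta$-feasible* if $\beta I_j(u)-u_j\le1$ for $2\le j\le r$. Define
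$$\Theta(\beta)=\max\{1+u_1-\beta I_2(u):u\text{ is $\beta$-feasible}\}.$$
We first solve this linear program. We then show that, for $\beta=\gamma-1$, its feasible set describes the configurations $Du$ that the wrong levels can reach before the target is learned.

### D.2 The Linear Program

For $i\ge2$ put $\beta_i=(1-1/i)/(H_i-1)$, so that $\beta_r=\gamma_r-1$. The number $\beta_i$ is the average of $1/(l-1)$ over $2\le l\le i$ with weights $1/l$. It therefore decreases with $i$.

Set $u_{r+1}=-1$ and $I_{r+1}=0$. For $1\le i\le r$ define
$$x_i=\sum_{l\le i}(u_l-u_{i+1}),\qquad\rho_i=1+u_{i+1}-\beta I_{i+1}(u).$$
Then $x_r=r$, $\rho_r=0$, and
$$\rho_i-\rho_{i+1}=\frac{x_{i+1}-(1+\beta)x_i}{i+1}.\tag{9}$$

**Lemma D.1.** *For $0<\beta\le\beta_r$, we have $\Theta(\beta)=r/\Pi(\beta)$, and some feasible $u$ has $u_1-u_2=\Theta(\beta)$. Moreover, $\Theta(\beta_r)=1$.*

*Proof.* Use $x_1,\dots,x_{r-1}$ as coordinates, with $x_0=0$. The constraints are $x_i\ge x_{i-1}$ and $\rho_i\ge0$ for $1\le i<r$, and the objective is $x_1+\rho_1$. The feasible set is bounded, because $\rho_{r-1}\ge0$ gives $x_{r-1}\le r$.

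The two constraints with index $i$ cannot both be tight. If they were, then $x_i=0$. This is immediate for $i=1$, and for $i>1$ it follows from $0\le\rho_{i-1}=-\beta x_i/i$. By (9), $x_i=\rho_i=0$ forces $x_{i+1}=\rho_{i+1}=0$, and eventually $x_r=0$, a contradiction.

At a vertex, exactly one constraint of each pair is therefore tight. Let $i_0<\dots<i_n=r$ be the indices with $\rho_i=0$. Then $x$ vanishes below $i_0$ and is constant on each block $[i_{a-1},i_a)$. Summing (9) over a block gives
$$x_{i_{a-1}}=\frac{x_{i_a}}{1+\beta i_a(H_{i_a}-H_{i_{a-1}})}.$$
Conversely, every chain defines a feasible point in this way, since $\rho$ starts at zero and is nondecreasing within each block.

The objective at this point is $x_{i_0}/i_0$. If $i_0>1$, then $\beta\le\beta_{i_0}$ gives $1+\beta i_0(H_{i_0}-1)\le i_0$, so prepending $1$ to the chain does not decrease the objective. Hence some optimal chain starts at $1$, and its objective is $x_1=u_1-u_2=r/\Pi(\beta)$.

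Finally, by (9) the objective equals
$$1+\sum_{i<r}\frac{x_i}{i+1}\Big(\frac1i-\beta\Big).$$
At $\beta=\beta_r$, the coefficients of the $x_i$ sum to zero, and the positive ones precede the negative ones. Since $x$ is nondecreasing, the objective is at most $1$, with equality at $u=0$. ∎

The function $\Pi$ is continuous and strictly increasing, with $\Pi(0)=1$ and $\Pi(\beta_r)=r$. This proves the stated properties of $\theta$.

### D.3 Upper Bound

Let $A$ be a set of $r-j+1$ wrong features, where $2\le j\le r$. For a bijection $\omega:\{j,\dots,r\}\to A$, let $\bar z_i^\omega$ be the mean level of the $i$ wrong features other than $\omega(i+1),\dots,\omega(r)$. Put
$$I_\omega=\sum_{i=j}^r(\bar z_i^\omega-z_{\omega(i)})=(H_r-H_{j-1})\Sigma-\sum_{l=j}^r(1+H_{l-1}-H_{j-1})z_{\omega(l)}.\tag{10}$$
By the rearrangement inequality, $I_\omega$ is largest when $\omega$ lists $A$ in decreasing order of level. Define
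$$X_A=\sum_\omega e^{\beta I_\omega},\qquad X_\varnothing=1,\qquad F_A=\frac{X_A}{\sum_{m\in A}e^{z_m}}.$$
Sums over $A$ below range over proper subsets of the wrong features.

**Lemma D.2.** *Let $0<\beta\le\beta_r$ and $\beta<\gamma-1$. There are $\varepsilon,\delta,C_1>0$ such that*
$$\Phi=C_1e^{-z_k}+\sum_{A\ne\varnothing}\varepsilon^{|A|}F_A$$
*satisfies $\mathbb E\Delta\Phi\le-c\sum_AX_A/Z$ whenever $\pi_k\le\delta$.*

*Proof.* Since $\Sigma$ cannot increase, we may hold it fixed in (10) when bounding $F_A'$ from above. Then $\log F_A$ is a function of the levels in $A$ with bounded first and second derivatives. All its first derivatives are at most $-\beta$.

Up to a term depending only on $\Sigma$ and a bounded error, $-\log F_A$ is a linear combination of the order statistics of the levels in $A$. The highest has coefficient $1+\beta$. The others have coefficients between $0$ and $\beta H_{r-1}\le1+\beta$.

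Under a displacement $\xi$, the total decrease of the order statistics is at most $\sum_m(\xi_m)_-$. To see this, compare with the displacement $-\xi_-$, which lowers every order statistic at least as much. So Lemma A.2(b) applies with $\lambda=1+\beta$.

If $\pi(A)\le\delta$, Lemma A.2(a) gives $\mathbb E\Delta F_A\le-cX_A/Z$.

If $\pi(A)>\delta$, Lemma A.2(b) gives $\mathbb E\Delta F_A\le CF_A\le CX_A/Z$. The highest member $m$ of $A$ is then within a constant of $z_{\max}$. For the decreasing ordering $\omega$, this gives $\bar z_j^\omega-z_m\le C$, and hence $X_A\le CX_{A\setminus\{m\}}$.

In both cases,
$$\mathbb E\Delta F_A\le\frac1Z\Big(-cX_A+C\sum_{m\in A}X_{A\setminus\{m\}}\Big).$$
For small $\varepsilon$, the weighted sum of these inequalities absorbs every positive term except the one from $X_\varnothing$. Lemma A.2(a) gives $\mathbb E\Delta e^{-z_k}\le-c/Z$, so a large $C_1$ absorbs that term too. ∎

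Let $\tau=\min\{t:\pi_k>\delta\}$. Since $\Phi(0)\le Ce^D$, the maximal and Markov inequalities show that, with probability $1-O(1/D)$,
$$\sup_{t\le\tau}\Phi(t)\le De^D,\qquad\sum_{t<\tau}\sum_A\frac{X_A}Z\le De^D.\tag{11}$$
Put $D'=D+2\log D$. At a time $t<\tau$, sort the wrong levels as $z_{(1)}\ge\dots\ge z_{(r)}$, and put $u_i=(z_{(i)}-\Sigma/r)/D'$. Since $\Sigma\le0$, we have $z_{(i)}\le D'u_i$.

If $A$ consists of the lowest $r-j+1$ wrong features, then $F_A\ge ce^{D'(\beta I_j(u)-u_j)}$. So the first bound in (11) makes $u$ feasible for large $D$. Taking $j=2$ and using $Z\le Ce^{z_{(1)}}$,
$$X_A/Z\ge ce^{D'(\beta I_2(u)-u_1)}\ge ce^{-D'(\Theta(\beta)-1)}.$$
The second bound in (11) now yields
$$\tau\le e^{\Theta(\beta)D+o(D)}.\tag{12}$$

### D.4 Lower Bound

Let $\beta=\gamma-1$. Fix a strictly decreasing feasible $u$ with $\rho_i>0$ for all $i<r$. Then $u_r>u_{r+1}=-1$. Extend the definition of $\bar u_i$ to $i=r+1$, and put
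$$d_j=\bar u_j-u_{j+1},\qquad\kappa_j=\bar u_j-u_j,\qquad q_j=\rho_j-\min_{i\le j}\rho_i.$$
Since $\rho_{j-1}-\rho_j=d_j-\gamma\kappa_j$, for $j\ge2$ we have
$$q_j=(q_j')_+,\qquad\text{where }\ q'_j:=q_{j-1}+\gamma\kappa_j-d_j=\rho_j-\min_{i<j}\rho_i.\tag{13}$$
In particular, $q_r'<0$.

A *$j$-state* is a state with a pool $P$ of $j$ wrong features such that, up to errors of at most $C_1D^{2/3}$:

- the mean level in $P$ is $\bar u_jD$;
- every level in $P$ is at least $\bar u_{j+1}D$;
- every level outside $P$ is at most $u_{j+1}D$.

The initial state is an $r$-state.

**Lemma D.3.** *For every $C_1$ there is $C_2$ such that the following holds uniformly over $j$-states. With probability at least $e^{-q_jD-o(D)}$, a wrong feature acquires a lead of $(u_1-u_2)D-C_2D^{2/3}$ before any level outside $P$ moves by more than $C_2D^{2/3}$. For $j=r$, the probability tends to one.*

*Proof.* The case $j=1$ holds at time zero. Let $j\ge2$ and assume the claim for $j-1$.

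Let $\mu$ be the initial mean level of $P$. Let $\zeta$ be the first time a level outside $P$ has moved by more than $1$. It is finite almost surely, because $U\to\infty$ and conservation force $z_k\to\infty$. Before $\zeta$, the pool mean is $\mu+O(1)$ and $\pi_k\le e^{-cD}$.

*The pool gathers many times.* Fix $0<b<\min\{\beta,1\}$ and put $W=\sum_{m\in P}e^{-(1+b)(z_m-\mu)}$. Apply Lemma A.2(a) to members with $\pi_m\le\delta$. Apply Lemma A.2(b) to the others, which satisfy $z_m\ge\mu-C$. Before $\zeta$, this gives
$$\mathbb E\Delta W\le\frac{e^\mu}Z\sum_{m\in P}\big(C-ce^{-b(z_m-\mu)}\big).$$
Call the pool *gathered* if all its levels are at least $\mu-G$. All of them are then $\mu+O(1)$. For a large constant $G$,
$$\mathbb E\Delta W\le-e^\mu/Z+C\,\mathbf 1\{\text{gathered}\}.$$
Let $t_1<t_2<\cdots$ be the gathered times before $\zeta$, with $t_i=\infty$ if there are fewer than $i$. Summing the drift gives
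$$e^\mu\,\mathbb E\sigma_{t_{2n}\wedge\zeta}\le W(0)+Cn.$$
Since $\bar u_j-\bar u_{j+1}=d_j/(j+1)$, we have $W(0)\le e^{2d_jD/3+o(D)}$. Take $n=\lceil e^{(d_j-\iota)D}\rceil$ for a small $\iota>0$. By Lemma A.3(a),
$$\mathbb P(t_{2n}=\infty)\le e^{-d_jD+o(D)}(W(0)+n)=o(1).$$

*Every second gathering starts a trial.* At time $t_{2i-1}$, ask for the event of Lemma A.4 for two pool members with $s=\kappa_jD$. After removing the lowered member from the pool, this event produces a $(j-1)$-state, with a larger constant $C_1$. Indeed, $\bar u_j+\kappa_j/(j-1)=\bar u_{j-1}$, and the lowered member is at $u_jD+O(D^{2/3})$.

Say that trial $i$ *succeeds* if this event occurs and is followed by the event of the induction hypothesis. Given the past, this has probability at least
$$q=e^{-(\gamma\kappa_j+q_{j-1})D-o(D)}.$$
A success implies the event in the lemma.

During a successful trial, the lowered member stays below $\mu-G$ from the second step until the lead is reached. So the success is complete before $t_{2i+1}$. The absence of earlier successes is therefore known at the start of each trial.

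Let $\alpha$ be the probability that one of the first $n$ trials succeeds. Each of these trials starts without an earlier success with probability at least $1-o(1)-\alpha$. Hence $\alpha\ge nq(1-o(1)-\alpha)$, that is,
$$\alpha\ge(1-o(1))\frac{nq}{1+nq},\qquad nq=e^{-(q'_j+\iota)D-o(D)}.$$
Since $\iota$ is arbitrary, (13) gives the first claim. For $j=r$, take $\iota<-q'_r$ to get $\alpha\to1$. ∎

### D.5 Proof of Theorem 3.1

The case $\gamma\le1$ was settled in Appendix C, so let $\gamma>1$.

*Upper bound.* At the time $\tau$ in (12) we have $M\le C$. By Lemma B.4, the remaining number of steps is bounded in probability. If $\gamma>\gamma_r$, take $\beta=\beta_r$. Otherwise let $\beta\uparrow\gamma-1$. By Lemma D.1, learning takes at most $e^{\theta(\gamma)D+o(D)}$ steps with probability $1-o(1)$.

*Lower bound for $\gamma\ge\gamma_r$.* Until $z_k$ has moved by more than $1$, we have $\Sigma\ge-C$ and hence $Z\ge c$. By Lemma A.3(a), this movement takes at least $e^{D-o(D)}$ steps with probability $1-o(1)$.

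*Lower bound for $1<\gamma<\gamma_r$.* Take the optimizer of Lemma D.1 with $\beta=\gamma-1$. Mix it with a small strictly decreasing zero-sum vector. This gives a vector $u$ as in Section D.4, with $u_1-u_2$ arbitrarily close to $\theta(\gamma)$.

By Lemma D.3, with probability $1-o(1)$ a wrong feature acquires a lead of $(u_1-u_2)D-o(D)$ while $z_k=-D+o(D)$. Conservation gives $Z\ge e^{-o(D)}$ up to that time, so $\pi_k=o(1)$ throughout. By Lemma A.3(b), the target then remains unlearned for $e^{(u_1-u_2)D-o(D)}$ further steps.

Learning therefore takes $e^{\theta(\gamma)D+o(D)}$ steps with probability tending to one. Converting steps to iterations gives $T_k=p_k^{-1-\theta(\gamma)+o(1)}$. ∎
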